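# The low-degree cost of near-ground states in the SK spin glass: a sharp $(\log D)^{-2}$ law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely polynomials of degree $D$ in the couplings, normalized and clipped to the cube, approach the ground-state energy of the zero-field Gaussian Sherrington–Kirkpatrick model. As $N\to\infty$ and then $D\to\infty$, the smallest deficit per spin is $(\kappa+o(1))/(\log D)^2$, where $\kappa>0$ is explicit in terms of the Parisi minimizer. Thus accuracy $\varepsilon$ costs degree $\exp((1+o(1))\sqrt{\kappa/\varepsilon})$, although the model has no overlap gap. With any constant below $\kappa$, the lower bound on the deficit persists up to degree $\exp((\log N)^c)$ for some $c>0$. It also holds for $\Lambda$-Lipschitz algorithms, with $D=\Lambda^2$, up to $\Lambda=N^{1/2-\eta}$. A polynomial-time algorithm, using real arithmetic and the Parisi solution, outperforms both classes.

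## 1. Introduction

Low-degree polynomials and Lipschitz maps are the standard models of efficient algorithms for random optimization problems. The usual obstruction to them is an overlap gap. The Sherrington–Kirkpatrick (SK) model [SK] has no overlap gap, and these algorithms reach every fixed fraction of its optimum. This paper identifies a different obstruction, which governs how fast they approach the optimum, and computes its size.

Let $g=(g_{ij})_{1\le i<j\le N}$ be independent standard Gaussians. Let $A$ be the symmetric matrix with zero diagonal and entries $g_{ij}/\sqrt N$, and set
$$H_N(x):=\tfrac12\,x\cdot Ax,\qquad x\in\mathbb R^N .$$
Since $H_N$ is multilinear, its maxima over $[-1,1]^N$ and $\{-1,1\}^N$ agree. By [AC17], this maximum divided by $N$ converges in $L^1$ to
$$P_*:=\min_\gamma\Big\{u_\gamma(0,0)-\frac12\int_0^1t\gamma(t)\,dt\Big\}.$$
Here $\gamma:[0,1)\to[0,\infty)$ is nondecreasing, right-continuous and integrable, and
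$$\partial_tu_\gamma+\tfrac12\big(u_{\gamma,xx}+\gamma\,u_{\gamma,x}^2\big)=0,\qquad u_\gamma(1,x)=|x|.$$
The minimizer is unique [CHL]. We denote it by $\gamma$, put $u:=u_\gamma$, and let
$$dX_t=\gamma(t)u_x(t,X_t)\,dt+dW_t,\qquad X_0=0 .$$
Our starting point is the following theorem of H.-B. Chen. Its positive-temperature counterpart is due to Lopatto [Lo].

**Theorem 1.1** (Zero-temperature structure [Ch, Theorem 1.3]). *The minimizer $\gamma$ is smooth and strictly increasing on $[0,1)$, and $\gamma(0)=0$.*

Define
$$\alpha(t):=\gamma(t)^2\,\mathbb E\,u_{xx}(t,X_t)^3,\qquad \kappa:=\frac{\pi^2}{12}\Big(\int_0^1\alpha(t)^{1/3}\,dt\Big)^3. \tag{1.1}$$
Lemma 2.1 shows that $0<\kappa<\infty$. Let $\operatorname{clip}$ be the coordinatewise projection of $\mathbb R^N$ onto $[-1,1]^N$, and set
$$\mathrm{ALG}_N(D):=\sup_f\frac1N\,\mathbb E\,H_N(\operatorname{clip}f(g)).$$
The supremum is over all $\mathbb R^N$-valued polynomials $f$ of degree at most $D$ with $\mathbb E|f(g)|^2\le N$. No symmetry of $f$ is assumed.

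**Theorem 1.2** (Degree law). *As $D\to\infty$, both $\liminf_{N\to\infty}\mathrm{ALG}_N(D)$ and $\limsup_{N\to\infty}\mathrm{ALG}_N(D)$ equal*
$$P_*-\frac{\kappa+o(1)}{(\log D)^2}.$$

For comparison, if the cube is replaced by the sphere, the Lanczos polynomial of degree $D$ has deficit $O(D^{-2})$.

The hardness half of Theorem 1.2 holds for a larger class of algorithms and for growing $D$. Let $\mathcal A_N(D)$ consist of the maps $m=m(g)\in[-1,1]^N$ in the Gaussian Sobolev space that satisfy
$$\mathbb E\|\nabla m(g)\|_{\rm HS}^2\le DN .$$
This class contains the clipped polynomials above. It also contains every map into the cube that is $\sqrt D$-Lipschitz for the Euclidean norms.

**Theorem 1.3** (Growing degree). *For every $\eta\in(0,1/2)$ there are $c\in(0,1)$ and $D_0$ such that*
$$\mathbb P\Big(\frac{H_N(m(g))}N\ge P_*-\frac{\kappa-\eta}{(\log D)^2}\Big)\le\eta$$
*in each of the following cases:*

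1. *$m\in\mathcal A_N(D)$ and $D_0\le D\le\exp((\log N)^c)$;*
2. *$m$ is a $\Lambda$-Lipschitz map into $[-1,1]^N$, $D=\Lambda^2\ge D_0$, and $\Lambda\le N^{1/2-\eta}$.*

Polynomial time is not subject to this bound.

**Proposition 1.4** (Beyond the barrier). *There is a randomized algorithm with output $x\in[-1,1]^N$ such that $H_N(x)/N\ge P_*-(\log N)^{-3}$ with probability tending to one. It uses polynomially many real arithmetic operations, Gaussian samples, and evaluations of the fixed functions $\gamma,u_x,u_{xx}$.*

Proposition 1.4 is a quantitative form of the Hessian ascent of Jekel, Sandhu and Shi [JSS]. We claim no novelty for it; see also the recent fully polynomial approximation algorithm [HCKO]. Combined with Theorem 1.3, it shows that for the SK model at vanishing accuracy, polynomial time is strictly stronger than polynomials of any polylogarithmic degree, and than $N^{1/2-\eta}$-Lipschitz algorithms.

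**Remark 1.5** (Conventions). Rounding the coordinates of $x\in[-1,1]^N$ independently to $\pm1$, with mean $x$, changes $H_N$ by $O(\sqrt N)$ in probability. Since only $\log D$ matters, the normalization $\mathbb E|f|^2\le N$ can be relaxed to $CN$. Auxiliary randomness is handled by conditioning on it.

**Remark 1.6** (What is not proved). The matching construction is analyzed only for $N\to\infty$ followed by $D\to\infty$. We do not bound its Lipschitz constant, so sharpness is not claimed in case 2. We do not know whether case 1 extends to degrees that are powers of $N$.

Montanari [Mo19] and El Alaoui, Montanari and Sellke [EMS] showed that message passing reaches $P_*-\varepsilon$ when there is no overlap gap. Theorem 1.1 verifies this hypothesis. Low-degree and Lipschitz hardness in the presence of overlap gaps was developed by Gamarnik, Jagannath and Wein [GJW] and by Huang and Sellke [HS1, HS2]. Those results concern a fixed distance below the optimum, where SK is easy. Li and Schramm [LS] showed, using shortest paths, that an easy problem can have an overlap gap. To our knowledge, the order of $P_*-\mathrm{ALG}_N(D)$ had not been determined.

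The obstruction is the following. Reveal the couplings as the endpoint of a Brownian motion, and follow the conditional mean of one output spin. Near-optimality forces this martingale to solve the Parisi control problem, whose solution depends on the whole path. An algorithm sees only the endpoint. The unavoidable error is a conditional variance, and it is smallest when the Fourier weight of the algorithm is spread evenly over many scales of degree. Only about $\log D$ scales are available.

The argument uses the control representation of Auffinger and Chen [AC15], in a martingale form related to [Mou]. Revealing the disorder in stages underlies the branching argument of [HS1]. Conditioning on a noisy observation of the output is a version of pinning [Mo08, EM]. The construction uses polynomial state evolution [BLM, JP].

**Organization of the paper.** Section 2 gives estimates for the Parisi solution near time one. Section 3 proves a sharp inequality for a single spin. Section 4 reduces Theorem 1.3 to it. Section 5 constructs the optimal polynomials and completes Theorem 1.2. Appendix A proves Proposition 1.4.

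## 2. Estimates for the Parisi solution

Write $(\mathsf B,\mathsf C,\mathsf D):=(u_x,u_{xx},u_{xxx})$. A subscript $t$ on these letters means evaluation at $(t,X_t)$. We have $u(t,x)\ge|x|$, $|\mathsf B|\le1$ and $\mathsf C>0$. By [Ch, Lemma 3.8 and the proof of Proposition 4.6],
$$d\mathsf B_t=\mathsf C_t\,dW_t,\qquad d\mathsf C_t=-\gamma(t)\mathsf C_t^2\,dt+\mathsf D_t\,dW_t,\tag{2.1}$$
$$\mathbb E\mathsf B_t^2=t,\qquad\mathbb E\mathsf C_t^2=1,\qquad\mathbb E\mathsf D_t^2=2\gamma(t)\,\mathbb E\mathsf C_t^3.\tag{2.2}$$
By [Ch, Proposition 3.7], for $t\in(0,1)$ the density of $X_t$ is $e^{\gamma(t)u(t,x)}Q(t,x)$, with $Q(t,\cdot)$ even and log-concave.

Put $\chi(t):=\mathbb E\mathsf C_t$ and $J_{s,t}:=\exp\int_s^t\gamma(r)\mathsf C_r\,dr$.

**Lemma 2.1** (Endpoint bounds). *For $0\le s\le t<1$ and $k\ge1$,*
$$(1-t)\gamma(t)\le\chi(t)=\int_t^1\gamma\le3\sqrt{1-t},\qquad P_*=\int_0^1\chi,$$
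$$\|\partial_x^ku(t,\cdot)\|_\infty\le C_k(1-t)^{(1-k)/2},\qquad\mathbb E\mathsf D_t^2\le\frac C{1-t},\qquad 1\le J_{s,t}\le\Big(\frac{1-s}{1-t}\Big)^C.$$
*In particular $\alpha(t)\le C(1-t)^{-3/2}$ and $0<\kappa<\infty$.*

The bound on $\gamma$ has the order predicted by Pankov [Pa]. Its proof adapts the endpoint argument of [Ch, Section 2].

*Proof.* Put $b_t:=1-\mathsf B_t^2$. By (2.1), for $t<T<1$,
$$\mathsf C_t\ge\gamma(t)\,\mathbb E[\mathsf B_T^2-\mathsf B_t^2\mid X_t].$$
Since $\mathbb E\mathsf B_T^2\to1$, we get $\mathsf C_t\ge\gamma(t)b_t$, and so $\chi(t)\ge(1-t)\gamma(t)$.

The function $\mathsf B(1-\mathsf B^2)e^{\gamma u}$ has the sign of $x$, and $Q$ decreases in $|x|$. Integration by parts therefore gives
$$\mathbb E\big[\mathsf C_t(3b_t-2)+\gamma(t)\mathsf B_t^2b_t\big]\ge0 .$$
Hence $2\chi\le3\,\mathbb E\mathsf C_tb_t+\gamma\,\mathbb Eb_t\le3\sqrt{1-t}+\chi$. Also $\chi'=-\gamma$ by (2.1) and (2.2).

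Itô's formula gives $\mathbb E|X_1|=u(0,0)+\frac12\int_0^1t\gamma$. Since $\mathsf B_tX_t\ge0$ and $|\mathsf B_t|\to1$, it also gives $\mathbb E|X_1|=\lim_{t\uparrow1}\mathbb E\mathsf B_tX_t=\int_0^1\chi+\int_0^1t\gamma$. Thus $P_*=\int_0^1\chi$.

With $\epsilon:=1-t$, the function $\epsilon^{-1/2}u(t+\epsilon r,\sqrt\epsilon\,y)$ solves the Parisi PDE with terminal datum $|y|$ and a nondecreasing coefficient bounded by $3/\sqrt{1-r}$. These coefficients form a compact subset of $L^1(0,1)$. By [Ch, Lemma 3.3], the spatial derivatives at $r=0$ are uniformly bounded. This proves the derivative bounds. The bound on $\mathbb E\mathsf D_t^2$ follows from (2.2), and the bound on $J$ from $\gamma\mathsf C\le C/(1-t)$. Finally, $\alpha\ge\gamma^2>0$ on $(0,1)$. ∎

For $t_1<1$ and a fixed integer $k\ge1$, the function $f(t,x):=\mathbb E[\mathsf C_{t_1}^k\mid X_t=x]$ solves
$$\partial_tf+\tfrac12f_{xx}+\gamma\mathsf Bf_x=0 .\tag{2.3}$$
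The derivatives of the flow solve linear equations with propagator $J$. Hence each $\partial_x^jf$ and $\partial_t\partial_x^jf$ is bounded by a power of $C/(1-t_1)$.

Each section below has a parameter $L\to\infty$. A quantity is **negligible** if it is $O(L^{-p})$ for every fixed $p$, uniformly in the time variables. We write $\mathrm{negl}$ for such a quantity.

## 3. The one-spin inequality

### 3.1. Setting and statement

Let $\mathcal F_0$ be a $\sigma$-field. Let $(G_s)_{s\in[0,1]}$ be a process in a Euclidean space which, conditionally on $\mathcal F_0$ and $G_1$, is a Brownian bridge from $0$ to $G_1$. The law of $G_1$ is arbitrary. Set
$$\mathcal F_s:=\mathcal F_0\vee\sigma(G_r:r\le s),\qquad\mathcal O_{r,s}:=\mathcal F_r\vee\sigma(G_p-G_s:p\ge s).$$
Thus $\mathcal O_{r,s}$ records the increments outside $[r,s]$.

Call a random variable *terminal* if it is measurable with respect to $\mathcal F_0\vee\sigma(G_1)$. For a terminal $Z$, possibly vector-valued, with $\|Z\|_2\le1$, define
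$$Z_s:=\mathbb E[Z\mid\mathcal F_s],\qquad v(s):=\mathbb E|Z_s|^2,\qquad\varrho(r,s):=\|\mathbb E[Z_s-Z_r\mid\mathcal O_{r,s}]\|_2 .$$
By the bridge property, $Z_s=z(s,G_s)$ for an $\mathcal F_0$-measurable function $z$.

For $r\le s\le p\le1$, put
$$s':=r+p-s,\qquad G':=G_r+G_p-G_s,\qquad Z':=z(s',G').\tag{3.1}$$
The variable $Z'$ is $\mathcal O_{r,s}$-measurable. Interchanging the increments on $[r,s]$ and $[s,p]$ preserves the law and fixes the path outside $(r,p)$. Thus $G'$ and $G_{s'}$ have the same joint law with $\mathcal F_0$ and that part of the path.

**Lemma 3.1** (Approximate convexity). *In the notation (3.1),*
$$v(s)-v(r)\le v(p)-v(s')+2\varrho(r,s).$$

*Proof.* Put $\Delta:=Z_s-Z_r$ and $\Delta':=Z'-Z_r$. Then
$$\mathbb E(Z_p-Z_r)\cdot\Delta=\mathbb E|\Delta|^2=v(s)-v(r),\qquad\mathbb E(Z_p-Z_r)\cdot\Delta'=\mathbb E|\Delta'|^2=v(s')-v(r),$$
and $|\mathbb E\Delta\cdot\Delta'|\le\varrho(r,s)$. Expand $\mathbb E|Z_p-Z_r-\Delta-\Delta'|^2\ge0$. ∎

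**Proposition 3.2** (One-spin inequality). *Consider a sequence of such settings with $L\to\infty$. Let $\sigma\in[-1,1]$ and $Z\in\mathbb R$ be terminal, with $Z_0=0$, $v$ continuous and $v(1)\le1$. Suppose that there is a negligible $\rho>0$ such that, for all $r\le s$:*

- **(H1)** $\mathbb E\big|\mathbb E[(Z_s-Z_r)^2\mid\mathcal F_r]-(v(s)-v(r))\big|\le\rho$ *and* $\mathbb E(Z_s-Z_r)^4\le3(v(s)-v(r))^2+\rho$;
- **(H2)** $\mathbb E\sigma_s^2\ge v(s)-\rho$;
- **(H3)** $\varrho(r,s)\le\rho$;
- **(H4)** $v(1)-v(1-e^{-L})\le\rho$.

*Then* $\liminf L^2(P_*-\mathbb E\sigma Z)\ge\kappa$.

In the application, $\sigma$ is an output spin and $Z$ is its cavity field. The degree enters only through (H4).

### 3.2. A kernel estimate

**Lemma 3.3.** *Let $\nu$ be an atomless probability measure on $(0,\infty)$ and set $\mathcal K(a,b):=\nu([a\vee b,a+b))$. Suppose that $\mathcal K$ is within $\epsilon'$ of a positive semidefinite kernel in the supremum norm, and that $\nu([a_-,a_+])\ge1-\epsilon$. Put $\ell:=2+\log(a_+/a_-)$. Then for every $n_0\ge1$,*
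$$\iint\mathcal K\,d\nu\,d\nu\ \ge\ \frac1{\ell^2}\Big(2(1-\epsilon)^2\sum_{n\le n_0}\frac1{n^2}-\frac{\pi^2}6\Big)-(2+n_0)^2\epsilon'.$$

*Proof.* Let $\mathcal Q$ be the bilinear form on measures with kernel $\mathcal K$. Let $\omega(db):=db/b$ on $[e^{-n_0}a_-,a_+]$. Then
$$\mathcal Q(\omega,\omega)\le\int\nu(dc)\iint_{a\vee b\le c<a+b}\frac{da\,db}{ab}=\int_0^1\frac{-\log(1-x)}x\,dx=\frac{\pi^2}6 .$$
For $a<c$ in $[a_-,a_+]$,
$$\omega((c-a,c])\ge\min\{-\log(1-a/c),\,n_0\}\ge\sum_{n\le n_0}\frac{(a/c)^n}n .$$
Therefore
$$\mathcal Q(\nu,\omega)\ge\sum_{n\le n_0}\frac1{2n}\iint_{[a_-,a_+]^2}e^{-n|\log a-\log c|}\,\nu(da)\,\nu(dc).$$
The kernel $e^{-n|x-y|}$ is positive definite. On an interval $[x_-,x_+]$ of length $\ell-2$, the measure $\frac12(\delta_{x_-}+\delta_{x_+})+\frac n2\,dx$ has potential one and mass at most $n\ell/2$. By Cauchy–Schwarz, the double integral is at least $2(1-\epsilon)^2/(n\ell)$.

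Finally, $\nu-\omega/\ell$ has total variation at most $2+n_0$. Expand $\mathcal Q(\nu-\omega/\ell,\nu-\omega/\ell)\ge-(2+n_0)^2\epsilon'$. ∎

### 3.3. Proof of Proposition 3.2

Passing to a subsequence, we may assume that $P_*-\mathbb E\sigma Z\le CL^{-2}$.

*Step 1: Intrinsic time and an approximate Itô formula.* For $t\le v(1)$, let $s(t):=\min\{s:v(s)=t\}$ and set
$$V_t:=Z_{s(t)},\qquad M_t:=\sigma_{s(t)},\qquad\mathcal G_t:=\mathcal F_{s(t)}.$$
For $v(1)<t\le1$, continue $V$ by an independent Brownian motion. On the same interval let $M_t$ be a fixed random sign with conditional mean $\sigma$ given $\mathcal F_1$, and enlarge the filtration accordingly. Then $V$ and $M$ are martingales on $[0,1]$, with
$$\mathbb EV_t^2=t,\qquad\mathbb EM_t^2\ge t-\rho,\qquad\mathbb EM_1V_1=\mathbb E\sigma Z .$$
Moreover, $V$ satisfies (H1) with clock $t$.

Put $T_1:=1-L^{-6}$. Let $U$ be adapted, with $dU_t=dV_t+\gamma(t)M_t\,dt$ on $[t',t'']\subset[0,T_1]$. If $f$ is $u$, or one of the solutions of (2.3), then
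$$\mathbb Ef(t'',U_{t''})-\mathbb Ef(t',U_{t'})=\mathbb E\int_{t'}^{t''}\big(\partial_tf+\tfrac12f_{xx}+\gamma M_tf_x\big)(t,U_t)\,dt+\mathrm{negl}.\tag{3.2}$$
To see this, Taylor-expand on a mesh of size $\sqrt\rho$. All coefficients are bounded by $L^C$, by Section 2. By (H1), each step contributes an error of at most $L^C\rho^{3/4}$.

*Step 2: A lower bound for the deficit.* Fix $T<1$ and $R\ge1$. Put $h:=R/L$, $t_j:=jh$ and $s_j:=s(t_j)$. For a number $n$ of blocks with $t_n\le\min\{T,v(1)\}$, and for $j<n$, define
$$\mathcal H_j:=\mathcal F_0\vee\sigma(G_{s_0},\dots,G_{s_j}),\qquad\xi_j:=\int_{t_j}^{t_{j+1}}\gamma(t)\big(M_t-\mathbb E[M_t\mid\mathcal H_{j+1}]\big)\,dt,$$
with $\mathcal H_n$ defined in the same way. Set
$$U_t:=V_t+\int_0^t\gamma(r)M_r\,dr-\sum_{j<n:\ t_{j+1}\le t}\xi_j,\qquad e_t:=\mathsf B(t,U_t)-M_t .$$
The variables $V_{t_j}$ and $M_{t_j}$ are $\mathcal H_j$-measurable. By induction, so is $U_{t_j}$. Consequently $\mathbb EM_{T_1}\xi_j=\mathbb EM_{t_{j+1}}\xi_j=0$, and Jensen's inequality gives
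$$\mathcal J_j:=\mathbb E\big[u(t_{j+1},U_{t_{j+1}}+\xi_j)-u(t_{j+1},U_{t_{j+1}})\big]\ge0 .$$
Apply (3.2) to $u$ between consecutive jumps of $U$:
$$\mathbb Eu(T_1,U_{T_1})=u(0,0)+\frac12\int_0^{T_1}\gamma\,\mathbb E(M_t^2-e_t^2)\,dt-\sum_j\mathcal J_j+\mathrm{negl}.$$
On the other hand,
$$\mathbb Eu(T_1,U_{T_1})\ge\mathbb EM_{T_1}U_{T_1}\ge\mathbb E\sigma Z-L^{-3}+\int_0^{T_1}\gamma\,\mathbb EM_t^2\,dt .$$
Since $\int_{T_1}^1\gamma\le3L^{-3}$, we obtain
$$P_*-\mathbb E\sigma Z\ge\sum_j\mathcal J_j+\frac12\int_0^{T_1}\gamma\,\mathbb Ee_t^2\,dt+\frac12\int_0^{T_1}\gamma\,(\mathbb EM_t^2-t)\,dt-CL^{-3}.\tag{3.3}$$
First take $n=0$. Since $M_t^2=1$ for $t>v(1)$, (3.3) forces $v(1)\to1$. We may therefore take $n:=\lfloor T/h\rfloor$, and we have $t_{n+1}\le v(1)$. Then (3.3) gives
$$\int_0^T\gamma\,\mathbb Ee_t^2\,dt\le Ch^2 .$$
From now on, constants may depend on $T$.

*Step 3: Linearization in a block.* Put
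$$c_j:=\mathsf C(t_j,U_{t_j}),\qquad\zeta_j:=\int_{t_j}^{t_{j+1}}\big(V_t-\mathbb E[V_t\mid\mathcal H_{j+1}]\big)\,dt .$$
By (H1), $\|\zeta_j\|_4\le Ch^{3/2}$. For $t\in[t_j,t_{j+1})$, Taylor's formula gives
$$M_t=\mathsf B(t_j,U_{t_j})+c_j(V_t-V_{t_j})-e_t+O\big(h+(V_t-V_{t_j})^2\big).$$
Since $\gamma$ is Lipschitz on $[0,T]$,
$$\sum_j\|\xi_j-\gamma(t_j)c_j\zeta_j\|_2^2\le Ch^3+Ch\int_0^T\gamma\,\mathbb Ee_t^2\,dt\le Ch^3 .$$
In particular $\sum_j\mathbb E\xi_j^2\le Ch^2$ and $\sum_j\mathbb E|\xi_j|\le C\sqrt h$. We also have $|\xi_j|\le Ch$ and $\|c_{j+1}-c_j\|_2\le C\sqrt h$. The first-order term in $\mathcal J_j$ vanishes, so
$$\sum_j\mathcal J_j=\frac12\sum_j\mathbb E[c_{j+1}\xi_j^2]+O(h^3)=\frac12\sum_j\gamma(t_j)^2\,\mathbb E[c_j^3\zeta_j^2]+o(h^2).\tag{3.4}$$
Next apply (3.2) to the solution of (2.3) with terminal datum $\mathsf C(t_j,\cdot)^3$. The drift error is $O(\int_0^T\gamma\,\mathbb E|e_t|\,dt)$, and the jump error is $O(\sum_i\mathbb E|\xi_i|)$. Hence
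$$\max_j\big|\mathbb Ec_j^3-\mathbb E\mathsf C_{t_j}^3\big|\to0.\tag{3.5}$$

*Step 4: The conditional covariance.* Put $\delta_j:=s_{j+1}-s_j$ and
$$F_j(\tau):=\frac{v(s_j+\tau\delta_j)-t_j}h,\qquad\tau\in[0,1].$$
This is a continuous distribution function. Let $s=s_j+\tau\delta_j$ and $s'=s_j+\tau'\delta_j$, and write $\widetilde Z_s:=Z_s-\mathbb E[Z_s\mid\mathcal H_{j+1}]$. We claim that, for bounded $\mathcal H_j$-measurable $w$,
$$\mathbb E[w\widetilde Z_s\widetilde Z_{s'}]=h\,\mathbb E[w]\,\big(F_j(\tau\wedge\tau')-F_j(\tau\tau')\big)+\mathrm{negl}.\tag{3.6}$$

Take $r:=s_j+\tau\tau'\delta_j$ and $p:=s+s'-r\le s_{j+1}$ in (3.1). Given $\mathcal H_{j+1}$, the vectors $G_s$ and $G'$ are jointly Gaussian, with covariance $\delta_j(\tau\tau'-\tau\tau')=0$. They are therefore independent, and $G'$ has the conditional law of $G_{s'}$. It follows that
$$\mathbb E[w\widetilde Z_s\widetilde Z_{s'}]=\mathbb E\big[w(Z_s-Z_{s_j})(Z_{s'}-Z_{s_j})\big]-\mathbb E\big[w(Z_s-Z_{s_j})(Z'-Z_{s_j})\big].$$
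The first term equals $\mathbb E[w(Z_{s\wedge s'}-Z_{s_j})^2]$. In the second, $w(Z'-Z_{s_j})$ is $\mathcal O_{r,s}$-measurable, so (H3) lets us replace $Z_s$ by $Z_r$. After this replacement we may change $Z'$ to $Z_{s'}$, and the term becomes $\mathbb E[w(Z_r-Z_{s_j})^2]$. Now (H1) gives (3.6).

Let $\nu_j$ be the law of $-\log\tau$ when $\tau$ has distribution function $F_j$, and let $\mathcal K_j$ be its kernel from Lemma 3.3. The last factor in (3.6) is $\mathcal K_j(-\log\tau,-\log\tau')$. Taking $w=1$ shows that $\mathcal K_j$ is negligibly close to a positive semidefinite kernel. Since $\zeta_j=h\int\widetilde Z_{s_j+\tau\delta_j}\,dF_j(\tau)$, taking $w=c_j^3$ gives
$$\mathbb E[c_j^3\zeta_j^2]=h^3\,\mathbb E[c_j^3]\iint\mathcal K_j\,d\nu_j\,d\nu_j+\mathrm{negl}.\tag{3.7}$$

*Step 5: Counting scales.* Lemma 3.1 gives $2v(s)\le v(s-d)+v(s+d)+2\rho$. Hence $v$ exceeds its chord on any interval by at most $2\rho$. Indeed, take a point of maximal excess and reflect the nearer endpoint about it.

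Fix $\epsilon\in(0,1/10)$. Apply the chord bound on $[s_j,s_{j+2}]$, on $[s_j,s_{j+1}]$, and on $[s_{j+1}-\epsilon\delta_{j+1},s_{j+2}]$. For large $L$, this gives respectively
$$\delta_{j+1}\le2\delta_j,\qquad F_j(\epsilon)\le2\epsilon,\qquad1-F_j(1-\epsilon\delta_{j+1}/\delta_j)\le2\epsilon .$$
Thus $\nu_j$ gives mass at least $1-4\epsilon$ to $[\epsilon\delta_{j+1}/\delta_j,\ \log(1/\epsilon)]$. The parameter of Lemma 3.3 for this interval is
$$\ell_j=\log(\delta_j/\delta_{j+1})+C_\epsilon .$$
If $\delta_n<e^{-L}$, then Lemma 3.1 and (H4) would give $h\le v(1)-v(1-\delta_n)+2\rho\le3\rho$, which is false. So $\delta_n\ge e^{-L}$, and the sum telescopes:
$$\sum_{j<n}\ell_j\le L+nC_\epsilon\le L(1+C_\epsilon/R).$$

*Step 6: Conclusion.* Let $K_{\epsilon,n_0}:=2(1-4\epsilon)^2\sum_{k\le n_0}k^{-2}-\pi^2/6$, which is positive for small $\epsilon$ and large $n_0$. Combine (3.3), (3.4), (3.5), (3.7) and Lemma 3.3, and then use Hölder's inequality:
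$$P_*-\mathbb E\sigma Z\ge\frac{K_{\epsilon,n_0}}2\sum_j\frac{\alpha(t_j)h^3}{\ell_j^2}-o(h^2)\ge\frac{K_{\epsilon,n_0}}2\,\frac{\big(\sum_j\alpha(t_j)^{1/3}h\big)^3}{\big(\sum_j\ell_j\big)^2}-o(h^2).$$
Multiply by $L^2$ and let $L\to\infty$. Then let $R\to\infty$, $\epsilon\to0$, $n_0\to\infty$ and $T\uparrow1$, in this order. Since $K_{\epsilon,n_0}\to\pi^2/6$, the limit is $\kappa$. ∎

## 4. From algorithms to one spin

### 4.1. Cavity fields

Let $m\in\mathcal A_N(D)$ with $1\le D\le N$, and put $n:=\lfloor\sqrt{N/D}\rfloor$. Let $S\subset\{1,\dots,N\}$ be a uniformly random set of size $n$, independent of $g$. The *bulk* couplings are those with both indices outside $S$. Define
$$\mathbf x_j:=N^{-1/2}\,\mathbb E[m_j\mid S,\text{bulk}]\,\mathbf 1_{\{j\notin S\}},\qquad Z^i:=\sum_{j\notin S}g_{ij}\mathbf x_j\quad(i\in S),\qquad\mathcal E:=\tfrac12\,\mathbf x\cdot A\mathbf x .$$
Then $|\mathbf x|\le1$, and $\mathbf x$ and $\mathcal E$ depend only on $S$ and the bulk.

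**Lemma 4.1** (Cavity representation). *The quantities*
$$\Big|\mathbf x-\frac m{\sqrt N}\Big|,\qquad\mathcal E-\frac{H_N(m)}N,\qquad\frac1n\sum_{i\in S}m_iZ^i-\frac{H_N(m)}N$$
*have $L^1$ norm $O((D/N)^{1/4})$.*

*Proof.* Each coupling touches $S$ with probability at most $2n/N$. The Gaussian Poincaré inequality gives $\mathbb E|\mathbf x-m/\sqrt N|^2\le3nD/N$. Since $\mathbb E\|A\|^2\le C$, the first two bounds follow.

For a vector field $V$ on Gaussian space, let $\operatorname{div}V:=\sum_e(g_eV_e-\partial_eV_e)$. Then $\mathbb E(\operatorname{div}V)^2\le\mathbb E|V|^2+\mathbb E\|\nabla V\|_{\rm HS}^2$, where only derivatives in the coordinates that carry $V$ are needed [Nu, Section 1.3]. Put
$$\widehat Z^i:=N^{-1/2}\sum_{j\ne i}(g_{ij}m_j-\partial_{ij}m_j).$$
The product rule gives
$$\sum_im_i\widehat Z^i=H_N(m)+N^{-1/2}\operatorname{div}\big((m_im_j)_{i<j}\big).$$
The last term has second moment at most $CND$.

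Next, $N^{-1}\sum_i\mathbb E(\widehat Z^i)^2\le1+2D/N$. So averaging $m_i\widehat Z^i$ over $S$, instead of over all sites, costs $O(n^{-1/2})$. Finally, for $i\in S$, the difference $\widehat Z^i-Z^i$ is the divergence in row $i$ of $m/\sqrt N-\mathbf x$. Its mean square, averaged over $i\in S$, is $O(nD/N)$. ∎

### 4.2. Pinning

The overlaps of a general polynomial need not concentrate. We restore concentration by conditioning on a little information, chosen so that the Brownian increments still behave as if they were independent. We write $\mathrm I$ for mutual information.

**Lemma 4.2** (Pinning). *Let $G$ be a standard Brownian motion in $\mathbb R^d$. Let $\mathbf x=\mathbf x(G_1)$ take values in the unit ball of $\mathbb R^N$, and let $E\in\sigma(G_1)$. Let $\theta>0$ be smaller than an absolute constant, and let $\mathcal T\subset[0,1)$ satisfy $|\mathcal T|\le1/\theta$.*

*There is a function $Y$ of $G_1$ and independent noise which determines $\mathbf 1_E$, satisfies $\mathrm I(G_1;Y)\le\exp(\theta^{-3})$, and has the following properties. With $\mathbf x_r:=\mathbb E[\mathbf x\mid Y,G_r]$, for all $r\le s$ in $\mathcal T$:*

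- **(a)** $\mathbb E\|\operatorname{Cov}(\mathbf x\mid Y,G_r)\|_{\rm HS}^2\le C\sqrt\theta$;
- **(b)** $\mathbb E\big||\mathbf x_r|^2-\mathbb E[|\mathbf x_r|^2\mid Y]\big|\le C\sqrt\theta$;
- **(c)** $\mathbb E\big|\mathbb E[\mathbf x_s\mid Y,G_r,G_1-G_s]-\mathbf x_r\big|^2\le C\theta$.

*Proof.* *Step 1: A scale at which further information is useless.* Let $y_\lambda:=\lambda\mathbf x+\beta_\lambda$, where $\beta$ is an independent Brownian motion in $\mathbb R^N$. Set
$$\widehat{\mathbf x}_r(\lambda):=\mathbb E[\mathbf x\mid G_r,y_\lambda],\qquad\mathrm{mmse}_r(\lambda):=\mathbb E|\mathbf x-\widehat{\mathbf x}_r(\lambda)|^2 .$$
The latter is nonincreasing in $\lambda$ and lies in $[0,1]$. By the pigeonhole principle, there is $\lambda=\theta^{-3-k}$ with $0\le k\le\theta^{-2}$ such that, for $\lambda':=\lambda/\theta$,
$$\mathrm{mmse}_r(\lambda)-\mathrm{mmse}_r(\lambda')\le\theta\qquad\text{for all }r\in\mathcal T.$$
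Note that $2\lambda\le\exp(\theta^{-3})$. Write $\widehat{\mathbf x}_r:=\widehat{\mathbf x}_r(\lambda)$.

Let $U$ be such that $(U,G,y_\lambda)$ is independent of the increments of $\beta$ after time $\lambda$, and suppose that $\mathrm I(\mathbf x;U\mid G_r,y_\lambda)\le4\lambda$. In a Gaussian channel, the derivative of the mutual information in $\lambda$ is half the minimum mean-square error [GSV]. Applying this with and without $U$,
$$\frac{\lambda'-\lambda}2\,\mathrm{mmse}_r(\lambda')\le\mathrm I(\mathbf x;y_{\lambda'}\mid G_r,y_\lambda)\le4\lambda+\frac{\lambda'-\lambda}2\,\mathbb E\big|\mathbf x-\mathbb E[\mathbf x\mid G_r,y_\lambda,U]\big|^2 .$$
Therefore
$$\mathbb E\big|\mathbb E[\mathbf x\mid G_r,y_\lambda,U]-\widehat{\mathbf x}_r\big|^2\le17\theta.\tag{4.1}$$

*Step 2: The self-overlap is almost a function of the endpoint.* Define
$$\Phi(G_r,y):=\log\mathbb E\big[e^{y\cdot\mathbf x-\lambda'|\mathbf x|^2/2}\mid G_r\big].$$
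By Itô's formula, $\Phi(G_r,y_{\lambda'})$ equals $\frac12\int_0^{\lambda'}|\widehat{\mathbf x}_r(\mu)|^2\,d\mu$ plus a martingale of variance at most $\lambda'$. For $\mu\in[\lambda,\lambda']$ we have $\|\widehat{\mathbf x}_r(\mu)-\widehat{\mathbf x}_r\|_2\le\sqrt\theta$. Hence
$$\mathbb E\Big|\frac2{\lambda'}\Phi(G_r,y_{\lambda'})-|\widehat{\mathbf x}_r|^2\Big|\le C\sqrt\theta .$$
The gradient of $\Phi$ in its first variable is $\mathbb E[G_1-G_r\mid G_r,y_{\lambda'}]/(1-r)$. Given $(G_1,\beta)$, the vector $G_r$ is Gaussian with variance $r(1-r)$ in each coordinate. The Poincaré inequality and the Gaussian entropy bound on the mean give
$$\mathbb E\operatorname{Var}(\Phi\mid G_1,\beta)\le(1-r)\,\mathbb E|\nabla\Phi|^2\le2\,\mathrm I(G_1;y_{\lambda'}\mid G_r)\le\lambda'.$$
So $|\widehat{\mathbf x}_r|^2$ is within $C\sqrt\theta$ in $L^1$ of
$$q_r:=\mathbb E[|\widehat{\mathbf x}_r|^2\mid G_1,\beta]=\mathbb E[|\widehat{\mathbf x}_r|^2\mid G_1,y_\lambda].$$
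Set
$$\mathfrak c:=\big(\mathbf 1_E,(\lfloor q_r/\theta\rfloor)_{r\in\mathcal T}\big),\qquad Y:=(y_\lambda,\mathfrak c).$$
The entropy of $\mathfrak c$ is at most $\theta^{-3}\le\lambda$, so $\mathrm I(G_1;Y)\le2\lambda$. Now (4.1) with $U=\mathfrak c$ proves (b).

*Step 3: Proof of (a).* Let $e$ be a top unit eigenvector of $\operatorname{Cov}(\mathbf x\mid Y,G_r)$, and let $\varsigma\in\{-1,1\}$ be the sign of $e\cdot(\mathbf x-\mathbf x_r)$. The covariance has trace at most one. Hence the left side of (a) is at most
$$\mathbb E\big(e\cdot(\mathbf x-\mathbf x_r)\big)^2\le2\,\mathbb E\big[\varsigma\,e\cdot(\mathbb E[\mathbf x\mid Y,G_r,\varsigma]-\mathbf x_r)\big].$$
Apply (4.1) with $U=(\mathfrak c,\varsigma)$.

*Step 4: Proof of (c).* Put $V:=G_1-G_s$. Let $V'$ be a conditionally independent copy of $V$ given $(Y,G_r,G_s)$. By data processing and the independence of Brownian increments,
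$$\mathrm I(\mathbf x;V'\mid Y,G_r)\le\mathrm I(G_s;V\mid Y,G_r)\le\mathrm I(Y;V\mid G_r,G_s)\le2\lambda .$$
So (4.1) applies with $U=(\mathfrak c,V')$. Finally, $\mathbb E[\mathbf x\mid Y,G_r,V']=\mathbb E[\mathbf x_s\mid Y,G_r,V']$, and $(Y,G_r,G_s,V')$ has the law of $(Y,G_r,G_s,V)$. ∎

### 4.3. Proof of Theorem 1.3

Suppose that the theorem fails for some $\eta$. Then there is a sequence of counterexamples with $D\to\infty$. In case 1 it satisfies $\log\log D=o(\log\log N)$. In case 2 it satisfies $D\le N^{1-2\eta}$. Put
$$L:=\log D+\sqrt{\log D}.$$
Then $De^{-L}$, $D/N$ and $1/n$ are negligible.

*Step 1: Choice of a conditional law.* Choose a negligible $\delta$ with $1/\delta\in\mathbb N$. We let it decay so slowly that $\delta^{-1}=N^{o(1)}$, and in case 1 so slowly that $\delta^{-30}=o(\log N)$. Let $\mathcal T$ consist of the points $r_k:=1-(1-\delta)^k$, from $k=0$ up to the first $k$ with $1-r_k\le e^{-L}$. Then $|\mathcal T|\le\delta^{-2}$. Put $\theta:=\delta^{10}$.

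Realize $g=\mathbf G_1$ for a Brownian motion $\mathbf G$, and let $G$ be its bulk part. Define
$$E:=\Big\{\mathcal E\ge P_*-\frac{\kappa-\eta/2}{(\log D)^2}\Big\}.$$
By Lemma 4.1, $\mathbb P(E)\ge\eta/2$ eventually.

In case 1, apply Lemma 4.2 conditionally on $S$. The information in $Y$ is at most $\mathcal I:=\exp(\theta^{-3})=N^{o(1)}$.

In case 2, let $Y$ be constant and $\mathcal I:=0$. Now $\mathbf x$ is $\sqrt{D/N}$-Lipschitz. The Poincaré inequality gives (a) and (b), and shows that $\mathcal E-\mathbb E[\mathcal E\mid S]$ is negligible in $L^1$. Property (c) holds with error zero.

In both cases, $Y$ is independent of the non-bulk couplings given $S$. Write $\mathbb E'$ for expectation given $(S,Y)$. We need one more estimate. Let $g'$ be a conditionally independent copy of $g$ given $(S,Y,\mathbf G_r)$, and put $m':=m(g')$. Then
$$\mathbb E\Big|\frac1n\sum_{i\in S}m_im_i'-\frac1N\,m\cdot m'\Big|\le C\sqrt{\frac{\mathcal I+1}n}.\tag{4.2}$$
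To prove this, compare with the law in which $g'$ is a conditionally independent copy given $\mathbf G_r$ alone. Under that law $S$ is independent of $(g,g')$, so Hoeffding's inequality makes the difference in (4.2) sub-Gaussian with variance proxy $1/n$. The relative entropy of the actual law with respect to this one is $\mathrm I(g;g'\mid S,\mathbf G_r)\le\mathcal I$. The entropy inequality gives (4.2).

Put $q(s):=\mathbb E'|\mathbf x_s|^2$. The Poincaré inequality gives $\mathbb E[q(1)-q(1-e^{-L})]\le De^{-L}$.

The errors in (a), (b), (c) and (4.2) remain negligible when summed over all points, or pairs of points, of $\mathcal T$. By Markov's inequality, we can therefore fix a value of $(S,Y)$ such that:

- these summed errors and the errors in Lemma 4.1 are negligible under $\mathbb E'$;
- $q(1)-q(1-e^{-L})$ is negligible;
- $\mathbb E'\mathcal E\ge P_*-(\kappa-\eta/2)(\log D)^{-2}-\mathrm{negl}$.

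From now on we work under this conditional law. Let $i$ be uniform in $S$ and independent of everything else. Use the setting of Section 3.1 with the process $\mathbf G$ and
$$\mathcal F_0:=\sigma(i),\qquad\sigma:=m_i,\qquad Z:=Z^i .$$
Then
$$\mathbb E'\sigma Z\ge P_*-\frac{\kappa-\eta/2}{(\log D)^2}-\mathrm{negl}.\tag{4.3}$$

*Step 2: From the grid to all times.* The conditional law of $G_1$ has a density with respect to Gaussian measure. So $\mathbf x_s$ is a ratio of Brownian martingales, and $q$ is continuous.

Apply Lemma 3.1 to $\mathbf x$ with $(r,s)=(r_k,r_{k+1})$ and $p=r_k+j(r_{k+1}-r_k)$. Average over $1\le j\le1/\delta$. By (c),
$$q(r_{k+1})-q(r_k)\le\delta+\mathrm{negl}.$$
Thus $\mathbf x_s$ varies negligibly in $L^2$ between consecutive points of $\mathcal T\cup\{1\}$. It follows that, for all $r\le s$, the quantities
$$\|\operatorname{Cov}(\mathbf x\mid\mathcal F_r)\|_{\rm HS},\qquad|\mathbf x_r|^2-q(r),\qquad\big|\mathbb E'[\mathbf x_s\mid\mathcal O_{r,s}]-\mathbf x_r\big|\tag{4.4}$$
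are negligible in $L^2$. For the first, use the law of total covariance with the next grid point. For the third, use that $\mathcal O_{r,s}\subset\mathcal O_{r',s'}$ when $[r',s']\subset[r,s]$.

*Step 3: Verification of (H1)–(H4).* Let $\Gamma_s$ be row $i$ of $\mathbf G_s$, restricted to the columns outside $S$. It is a standard Brownian motion independent of the bulk. Hence
$$Z_s=\mathbf x_s\cdot\Gamma_s,\qquad v(s)=s\,q(s).$$
This gives (H4). Also $\mathbb E'[Z_s-Z_r\mid\mathcal O_{r,s}]=(\mathbb E'[\mathbf x_s\mid\mathcal O_{r,s}]-\mathbf x_r)\cdot\Gamma_r$, so (4.4) gives (H3).

Given the bulk path, $Z_s-Z_r$ is a centered Gaussian with the bounded variance
$$\mathcal V:=s|\mathbf x_s|^2-r|\mathbf x_r|^2-2r\,\mathbf x_r\cdot(\mathbf x_s-\mathbf x_r).$$
By (4.4), $\mathcal V-(v(s)-v(r))$ is negligible in $L^2$. This proves the fourth-moment bound in (H1). With $\Sigma:=\operatorname{Cov}(\mathbf x_s\mid\mathcal F_r)\preceq\operatorname{Cov}(\mathbf x\mid\mathcal F_r)$,
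$$\mathbb E'[(Z_s-Z_r)^2\mid\mathcal F_r]=\mathbb E'[\mathcal V\mid\mathcal F_r]+\big(\Gamma_r\cdot\Sigma\Gamma_r-r\operatorname{tr}\Sigma\big).$$
The last bracket has second moment $2r^2\,\mathbb E'\|\Sigma\|_{\rm HS}^2$, which is negligible. This proves (H1).

For $r\in\mathcal T$, (4.2) and Lemma 4.1 give
$$\mathbb E'\sigma_r^2=\mathbb E'\frac1n\sum_{i\in S}m_im_i'=\frac1N\,\mathbb E'\big|\mathbb E'[m\mid\mathcal F_r]\big|^2+\mathrm{negl}=q(r)+\mathrm{negl}.$$
Monotonicity and Step 2 extend the lower bound to all times, which proves (H2).

Since $L/\log D\to1$, Proposition 3.2 contradicts (4.3). ∎

## 5. Construction of the optimal polynomials

We assign degree about $e^{L\phi(t)}$ to time $t$ of the Parisi diffusion. We then realize this assignment by message passing.

### 5.1. Weighted degrees

Fix a positive $\psi\in C^1([0,1))$ that equals a multiple of $\sqrt{1-t}$ near $1$ and satisfies $\int_0^11/\psi=1$. Put $\phi(t):=\int_0^t1/\psi$. Constants may depend on $\psi$. We note that
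$$\inf_\psi\frac{\pi^2}{12}\int_0^1\alpha\psi^2\le\kappa.\tag{5.1}$$
Indeed, since $\alpha^{1/3}\le C(1-t)^{-1/2}$, there are smooth positive $w\ge\alpha^{1/3}$, equal to a multiple of $(1-t)^{-1/2}$ near $1$, with $\int w$ arbitrarily close to $\int\alpha^{1/3}$. For $\psi:=w^{-1}\int w$ we have $\int\alpha\psi^2\le(\int w)^3$.

Define $L$ by $L+3\sqrt L=\log D$, and let $k_0:=\lceil e^{\sqrt L}\rceil$. For integers $k\ge k_0$, define $t_k$ by
$$L\phi(t_k)=\log(k/k_0).$$
Let $K$ be the largest index with $t_K\le1-L^{-3/2}$, and put $T:=t_K$. Set $\Delta_k:=t_k-t_{k-1}$, and $k(s):=k$ for $s\in(t_{k-1},t_k]$. Then $K/D$ and $\max_k\Delta_k$ are negligible, and for $s\in(t_{k-1},t_k]$,
$$k\Delta_k=\frac{\psi(s)}L(1+\mathrm{negl}),\qquad k=k_0e^{L\phi(s)}(1+\mathrm{negl}).\tag{5.2}$$

Consider the Wiener chaos expansion for $W$ on $[0,T]$. Let $\Pi_y$ be the orthogonal projection that restricts every kernel to $\{\sum_ik(s_i)=y\}$. Let $\nabla_s$ denote the Malliavin derivative. Then
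$$y\|\Pi_yF\|_2^2=\int_0^Tk(s)\,\|\Pi_{y-k(s)}\nabla_sF\|_2^2\,ds.\tag{5.3}$$
For $s\le t$ we have $\nabla_sX_t=J_{s,t}$. Hence $\nabla_s\mathsf B_t=\mathsf C_tJ_{s,t}$ and $\nabla_s\mathsf C_t=\mathsf D_tJ_{s,t}$.

Since $\|\mathsf C_t\|_2=1$, the squared kernels of $\mathsf C_t$ define a random finite set $\mathcal S_t\subset[0,t]$. Its one- and two-point intensities are $\|\nabla_s\mathsf C_t\|_2^2$ and $\|\nabla_s\nabla_{s'}\mathsf C_t\|_2^2$. The variable $\mathcal N_t:=\sum_{s\in\mathcal S_t}k(s)$ satisfies $\mathbb P(\mathcal N_t=y)=\|\Pi_y\mathsf C_t\|_2^2$. By (2.1),
$$w_k:=\|\Pi_k\mathsf B_T\|_2^2=\int_0^T\mathbb P(k(t)+\mathcal N_t=k)\,dt.\tag{5.4}$$

For $t\le T$, put
$$\varepsilon(t):=\frac{\psi(t)}{L(1-t)}\asymp\frac1{L\sqrt{1-t}}\le CL^{-1/4}.$$
Call $s\le t$ *near* $t$ if $t-s\le\psi(t)(\log L)^2/L$, and *far* otherwise. For near $s$, Lemma 2.1 and (5.2) give, uniformly,
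$$J_{s,t}=1+o(1),\qquad\frac{\psi(s)}{\psi(t)}=1+o(1),\qquad\frac{k(s)}{k(t)}=(1+\mathrm{negl})\,e^{-(1+o(1))L(t-s)/\psi(t)}.$$
For far $s$, the ratio $k(s)/k(t)$ is negligible and $J_{s,t}\le L^C$. Using $\mathbb E\mathsf D_t^2\le C/(1-t)$, we conclude that
$$\mathbb E\mathcal N_t\le C\varepsilon(t)k(t).\tag{5.5}$$

### 5.2. Two estimates for the weights

**Lemma 5.1** (Mean displacement).
$$\limsup_{L\to\infty}L^2\sum_{k_0<k\le K}\chi(t_k)(\Delta_k-w_k)\le\frac{\pi^2}6\int_0^1\alpha\psi^2 .$$

*Proof.* Extend $\chi\circ\phi^{-1}$ by zero beyond $1$. It is Lipschitz, and its derivative at $\phi(t)$ is $-\gamma(t)\psi(t)$. Put $\widehat\chi(y):=\chi\circ\phi^{-1}(L^{-1}\log(y/k_0))$, so that $\widehat\chi(k)=\chi(t_k)$. By (5.4), the sum is at most
$$\int_0^T\mathbb E\big[\widehat\chi(k(t))-\widehat\chi(k(t)+\mathcal N_t)\big]\,dt+\chi(T)\sum_{k>K}w_k .$$
Split (5.4) into times near $T$ and far from $T$, and use (5.5). This bounds the last term by $CL^{-3/4}\cdot L^{-7/4}(\log L)^2=o(L^{-2})$.

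By (5.5), $L^2$ times the integrand is at most $C(1-t)^{-1/2}$. For fixed $t\in(0,1)$, subadditivity of $\log(1+x)$ gives
$$L\,\mathbb E\log\Big(1+\frac{\mathcal N_t}{k(t)}\Big)\le L\int_0^t\log\Big(1+\frac{k(s)}{k(t)}\Big)\mathbb E[\mathsf D_t^2J_{s,t}^2]\,ds\ \longrightarrow\ \frac{\pi^2}{12}\,\psi(t)\,\mathbb E\mathsf D_t^2,$$
because $\int_0^\infty\log(1+e^{-x})\,dx=\pi^2/12$.

On $\{\mathcal N_t\le Lk(t)\}$, the relevant derivative of $\chi\circ\phi^{-1}$ is $-\gamma(t)\psi(t)+o(1)$. On the complement, $\log(1+\mathcal N_t/k(t))=o(\mathcal N_t/k(t))$, so (5.5) applies. Thus the upper limit of $L^2$ times the integrand is at most $\frac{\pi^2}{12}\gamma\psi^2\,\mathbb E\mathsf D_t^2$. By (2.2), this equals $\frac{\pi^2}6\alpha\psi^2$. Apply the reverse Fatou lemma. ∎

**Lemma 5.2** (No second-order loss).
$$\sum_{k_0<k\le K}\chi(t_k)\big(\sqrt{w_k}-\sqrt{\Delta_k}\big)^2=o(L^{-2}).$$

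*Proof.* Write $t:=t_k$ and $\varepsilon:=\varepsilon(t)$. We show that $|w_k/\Delta_k-1|$ is $O(\varepsilon)$ uniformly in $k$, and $o(\varepsilon)$ for $t$ in compact subsets of $(0,1)$. The lemma then follows by dominated convergence, since $L^2\chi(t)\varepsilon(t)^2\le C(1-t)^{-1/2}$.

*Step 1: A formula for $w_k$.* All degrees in $\mathsf B_T-\mathsf B_t$ exceed $k$, so $\Pi_k\mathsf B_T=\Pi_k\mathsf B_t$. Put
$$U_s:=\sqrt{\psi(s)/\psi(t)}\;\mathsf C_tJ_{s,t},\qquad s_j:=t_{j-1}+\vartheta\Delta_j\quad(0<\vartheta<1).$$
By (5.2), (5.3) and orthogonality,
$$\frac{w_k}{\Delta_k}=(1+\mathrm{negl})\int_0^1\Big\|\sum_{k_0<j\le k}\Pi_{k-j}U_{s_j}\Big\|_2^2\,d\vartheta .$$
We have $U_s=\mathsf C_t+\int_s^tV_r\,dr$, where $V_r:=\big(\gamma(r)\mathsf C_r-\frac{\psi'(r)}{2\psi(r)}\big)U_r$. Hence the sum inside the norm is $\Pi_{<k-k_0}\mathsf C_t+\Theta$, with
$$\Theta:=\int_0^tE_rV_r\,dr,\qquad E_r:=\sum_{j:\,s_j<r}\Pi_{k-j}.$$
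The projection $E_r$ involves only degrees in $[k-k(r),k-k_0)$. The squared norm is therefore
$$1-\mathbb P(\mathcal N_t\ge k-k_0)+2\,\mathbb E[\mathsf C_t\Theta]+\|\Theta\|_2^2.\tag{5.6}$$

*Step 2: The terms containing $\Theta$.* For near $r$ we have $\|V_r\|_2\le C/(1-t)$. So the near part of $\Theta$ has norm at most $C\varepsilon(\log L)^2$. If $t-r\ge\varepsilon^{1/3}\psi(t)/L$, then $k-k(r)\ge c\,\varepsilon^{1/3}k$, and (5.5) gives $\|E_r\mathsf C_t\|_2\le C\varepsilon^{1/3}$. Hence the near part of $\mathbb E[\mathsf C_t\Theta]$ is $O(\varepsilon^{4/3}(\log L)^2)$.

For far $r$, the chain rule gives
$$\nabla_sV_r=a\,J_{s,t}+a'J_{s,r}\mathbf 1_{\{s\le r\}}+\int_{s\vee r}^ta''_p\,J_{s,p}\,dp,$$
with random coefficients that do not depend on $s$ and are bounded by $L^C$. Thus $s\mapsto\nabla_sV_r$ has supremum and total variation at most $L^C$ in $L^2$. Summation by parts gives $\|\sum_j\Pi_{y-j}\nabla_{s_j}V_r\|_2\le L^C$, and then (5.3) gives $\|\Pi_yV_r\|_2^2\le L^C/y$. Therefore $\|E_rV_r\|_2^2\le L^Ck(r)/(k-k(r))$, which is negligible.

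So the last two terms in (5.6) are $o(\varepsilon)$, uniformly in $k$.

*Step 3: The probability in (5.6).* The variable $\mathcal N_t$ is either zero or larger than $k_0$. So the event implies $\mathcal N_t\ge k/2$, and it has probability $O(\varepsilon)$ by (5.5).

Now let $t$ stay in a compact subset of $(0,1)$, and put $b:=L^{-1/2}$. The event implies one of the following:

- some $s\in\mathcal S_t$ has $k(s)\ge(1-b)k$;
- $\sum_{s\ne s'\in\mathcal S_t}k(s)k(s')\ge bk^2/4$.

The one- and two-point intensities of $\mathcal S_t$ are bounded. These alternatives thus have probabilities $O(b/L)$ and $O(1/(bL^2))$, and both are $o(\varepsilon)$. ∎

Use $2\sqrt{w\Delta}=2\Delta-(\Delta-w)-(\sqrt w-\sqrt\Delta)^2$ and $\int_T^1\chi=O(L^{-9/4})$. Lemmas 2.1, 5.1 and 5.2 then give
$$\sum_{k_0<k\le K}\chi(t_k)\sqrt{w_k\Delta_k}\ \ge\ P_*-\frac1{L^2}\Big(\frac{\pi^2}{12}\int_0^1\alpha\psi^2+o(1)\Big).\tag{5.7}$$

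### 5.3. Completion of the proof of Theorem 1.2

We use state evolution for polynomial message passing [BLM], in the form with deterministic coefficients [JP, Section 4]. Let $f_0=1$, and let $f_k$ be a fixed polynomial in $k$ variables for $1\le k\le K$. Let $(\zeta_1,\dots,\zeta_{K+1})$ be the centered Gaussian vector defined recursively by $\mathbb E\zeta_{j+1}\zeta_{k+1}=\mathbb Ef_j(\zeta)f_k(\zeta)$. Applying functions coordinatewise, define
$$z^{k+1}:=Af_k(z^1,\dots,z^k)-\sum_{j=1}^k\mathbb E[\partial_jf_k(\zeta)]\,f_{j-1}(z^1,\dots,z^{j-1}).\tag{5.8}$$
State evolution says that $N^{-1}\sum_iP(z_i)\to\mathbb EP(\zeta)$ in $L^1$ as $N\to\infty$, for every polynomial $P$.

Suppose that $f_0,\dots,f_{K-1}$ are orthonormal for the standard Gaussian measure. Then $\zeta_1,\dots,\zeta_K$ are independent standard Gaussians. Taking $f_K=p$ and integrating by parts gives
$$\frac1N\,\mathbb EH_N(p(z))\longrightarrow\sum_{k=1}^K\mathbb E[\zeta_kp]\;\mathbb E[f_{k-1}p].\tag{5.9}$$

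*Step 1: The polynomial.* For $k_0<k\le K$, realize $\zeta_k$ as $(W_{t_k}-W_{t_{k-1}})/\sqrt{\Delta_k}$. Let $\zeta_1,\dots,\zeta_{k_0}$ be independent of $W$. Put
$$F:=\mathbb E[\mathsf B_T\mid\zeta_1,\dots,\zeta_K],$$
so that $|F|\le1$. The map $s\mapsto\nabla_s\mathsf B_T$ is $L^C$-Lipschitz. The Poincaré inequality for the Brownian bridges between grid points shows that $\|F-\mathsf B_T\|_2$ is negligible.

The component $\Pi_yF$ is a finite combination of Hermite monomials of weighted degree $y$, where $\zeta_k$ has weight $k$. In particular it depends only on the $\zeta_k$ with $k\le y$. For $k>k_0$,
$$\mathbb E[\zeta_kF]=\Delta_k^{-1/2}\int_{t_{k-1}}^{t_k}\chi>0,$$
so $\Pi_kF\ne0$. Define
$$f_k:=\zeta_k\quad(1\le k\le k_0),\qquad f_k:=\frac{\Pi_kF}{\|\Pi_kF\|_2}\quad(k_0<k<K),\qquad p:=\Pi_{\le D}F .$$
The functions $f_0,\dots,f_{K-1}$ are orthonormal. By induction in (5.8), $z^k$ has degree at most $k$ in $g$. Hence $f:=p(z)$ has degree at most $D$. Also $\mathbb E|f|^2/N\to\mathbb Ep^2\le T<1$, so $f$ is admissible for large $N$.

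*Step 2: Its energy.* The limit in (5.9) is
$$\sum_{k_0+1<k\le K}\|\Pi_{k-1}F\|_2\;\Delta_k^{-1/2}\int_{t_{k-1}}^{t_k}\chi .$$
By (5.2) and Cauchy–Schwarz, this differs negligibly from the left side of (5.7).

By (5.3), $\|p-F\|_2^2\le L^CK/D$, which is negligible. Since $|F|\le1$, clipping $f$ changes the limiting energy per spin by at most $C\|p-F\|_2$. Together with (5.1) and $L/\log D\to1$, this proves
$$\liminf_{N\to\infty}\mathrm{ALG}_N(D)\ge P_*-\frac{\kappa+o(1)}{(\log D)^2}.$$

*Step 3: The matching bound.* For an admissible polynomial $f$, we have $\mathbb E\|\nabla f\|_{\rm HS}^2\le D\,\mathbb E|f|^2$, so $\operatorname{clip}f\in\mathcal A_N(D)$. Moreover $N^{-1}\max H_N\to P_*$ in $L^1$. For small $\eta$ and $D\ge D_0$, Theorem 1.3 therefore gives
$$\limsup_{N\to\infty}\mathrm{ALG}_N(D)\le P_*-\frac{(1-\eta)(\kappa-\eta)}{(\log D)^2}.$$
Since $\eta$ is arbitrary, the theorem follows. ∎

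## Appendix A. Proof of Proposition 1.4

We follow the resolvent construction of [JSS], keeping track of polynomial dependences. Put
$$L:=\log N,\qquad T:=1-L^{-4},\qquad\vartheta:=e^{-\sqrt L}.$$
Thus $\vartheta$ is negligible and $1/\vartheta=N^{o(1)}$. Brackets $\langle\cdot\rangle$ denote averages over the coordinates $j$.

*Step 1: A covariance for every profile.* Call $d\in[\vartheta/2,\vartheta^{-1/2}]^N$ a *profile* if $\langle d^2\rangle=1$. Define
$$r_j:=(d_j^{-1}+\mathrm i\vartheta)^{-1},\qquad w:=\mathrm i\vartheta+\langle r\rangle,\qquad R:=\big(\operatorname{diag}(d^{-1})+w-A\big)^{-1}.$$
Then $1-\langle|r|^2\rangle\ge\vartheta^2/2$ and $\operatorname{Im}w\ge\vartheta^3/2$. Hence $\|R\|\le N^{o(1)}$.

For bounded $b$, the map $g\mapsto\langle b_jR_{jj}\rangle$ is $N^{-1+o(1)}$-Lipschitz. Put $\mathfrak s:=\mathbb E\langle R_{jj}\rangle$ and $\tilde r_j:=(d_j^{-1}+w-\mathfrak s)^{-1}$. Gaussian integration by parts gives $\mathbb ER_{jj}=\tilde r_j+O(N^{-1+o(1)})$.

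Taking imaginary parts in this relation shows that $\langle|\tilde r|^2\rangle\le1$. Also $\tilde r_j-r_j=(\mathfrak s-\langle r\rangle)r_j\tilde r_j$ and $|\langle r\tilde r\rangle|\le1-\vartheta^2/4$. It follows that $\mathbb ER_{jj}=r_j+O(N^{-1+o(1)})$.

Now take a net of $\exp(CN\log N)$ pairs $(d,b)$ and use Gaussian concentration. With probability $1-O(e^{-cN})$, we have $\|A\|\le3$ and
$$\langle|R_{jj}-r_j|\rangle\le N^{-1/4}\qquad\text{for all profiles simultaneously.}$$
Fix such an $A$, and let $\Sigma(d):=-\vartheta^{-1}\operatorname{Im}R\succeq0$. The resolvent identity gives $N^{-1}\operatorname{tr}(AR)=\langle r\rangle^2+O(N^{-1/5})$. Since $\operatorname{Im}r_j=-\vartheta|r_j|^2$, for each fixed $k$,
$$\frac1{2N}\operatorname{tr}(A\Sigma)=\langle d\rangle+\mathrm{negl},\qquad\big\langle|\Sigma_{jj}/d_j^2-1|^k\big\rangle=\mathrm{negl},\qquad\|\Sigma\|\le N^{o(1)}.\tag{A.1}$$

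*Step 2: The iteration.* Let $\delta:=T/\lceil1/\vartheta\rceil$, and start from $x^0=y^0=0$. At time $t\in\{0,\delta,\dots,T-\delta\}$, let $d^t$ be the vector $\mathsf C(t,y^t)+\vartheta$, normalized to have mean square one. If this is not a profile, take $d^t=\mathbf 1$. Draw $V^t\sim N(0,\delta\Sigma(d^t))$, put $\Xi_j^t:=V_j^t/d_j^t$, and set
$$x^{t+\delta}:=x^t+V^t,\qquad y^{t+\delta}:=y^t+\Xi^t+\delta\,\gamma(t)\,\mathsf B(t,y^t).$$
The output is $\operatorname{clip}x^T$.

Let $f$ be $\mathsf B$, or one of the solutions of (2.3) from Section 2 with $t_1\le T$ on the grid. Its derivatives are bounded by $L^C$. Taylor's formula and (A.1) give
$$f(t_1,y_j^{t_1})=f(0,0)+\sum_{t<t_1}f_x(t,y_j^t)\,\Xi_j^t+\mathrm{err}_j,\qquad\mathbb E\langle\mathrm{err}^2\rangle=\mathrm{negl}.\tag{A.2}$$
Indeed, the second-order terms are martingale differences of size $\delta$, up to the diagonal error in (A.1). The third-order terms have size $\delta^{3/2}$.

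After averaging over $j$, the sum in (A.2) has variance at most $N^{-1+o(1)}$. So, up to errors negligible in $L^2$,
$$\langle\mathsf C(t,y^t)\rangle=\chi(t),\qquad\langle\mathsf C(t,y^t)^2\rangle=1 .$$
Hence $\mathbb E\langle(d^t-\mathsf C(t,y^t))^2\rangle$ is negligible. Applying (A.2) to $\mathsf B$ now shows that $\mathbb E\langle(x^T-\mathsf B(T,y^T))^2\rangle$ is negligible. Thus clipping changes the energy per spin negligibly.

*Step 3: The energy.* The process $x^t$ is a martingale, so (A.1) gives
$$\frac1N\,\mathbb E[H_N(x^T)\mid A]=\sum_t\frac\delta{2N}\,\mathbb E[\operatorname{tr}(A\Sigma(d^t))\mid A]=\int_0^T\chi+\mathrm{negl}\ \ge\ P_*-CL^{-6}.$$
Guerra's bound [Gu] gives $\mathbb E\max H_N\le NP_*$. Gaussian concentration then gives $\mathbb E(N^{-1}\max H_N-P_*)_+\le CN^{-1/2}$. By Markov's inequality, the output has deficit larger than $L^{-3}$ with probability $O(L^{-3})$.

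The algorithm makes $N^{o(1)}$ steps, each requiring a matrix inversion and a Cholesky factorization. ∎

## References

- [AC15] A. Auffinger and W.-K. Chen, The Parisi formula has a unique minimizer, *Comm. Math. Phys.* 335 (2015).
- [AC17] A. Auffinger and W.-K. Chen, Parisi formula for the ground state energy in the mixed $p$-spin model, *Ann. Probab.* 45 (2017).
- [BLM] M. Bayati, M. Lelarge and A. Montanari, Universality in polytope phase transitions and message passing algorithms, *Ann. Appl. Probab.* 25 (2015).
- [Ch] H.-B. Chen, FRSB in the SK spin glass: convergence to full-interval support at zero temperature, arXiv:2607.18032.
- [CHL] W.-K. Chen, M. Handschy and G. Lerman, On the energy landscape of the mixed even $p$-spin model, *Probab. Theory Related Fields* 171 (2018).
- [EM] A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization, *IEEE Trans. Inform. Theory* 68 (2022).
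- [EMS] A. El Alaoui, A. Montanari and M. Sellke, Optimization of mean-field spin glasses, *Ann. Probab.* 49 (2021).
- [GJW] D. Gamarnik, A. Jagannath and A. S. Wein, Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics, *SIAM J. Comput.* 53 (2024).
- [Gu] F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, *Comm. Math. Phys.* 233 (2003).
- [GSV] D. Guo, S. Shamai and S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, *IEEE Trans. Inform. Theory* 51 (2005).
- [HCKO] D. Herman, S. Chakrabarti, J. L. Kim and G. Ozgul, A fully polynomial approximation algorithm for the Sherrington–Kirkpatrick model, arXiv:2611.05446.
- [HS1] B. Huang and M. Sellke, Tight Lipschitz hardness for optimizing mean field spin glasses, *Comm. Pure Appl. Math.* 78 (2025).
- [HS2] B. Huang and M. Sellke, Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427.
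- [JSS] D. Jekel, J. S. Sandhu and J. Shi, Potential Hessian ascent: the Sherrington–Kirkpatrick model, arXiv:2408.02360.
- [JP] C. Jones and L. Pesenti, Fourier analysis of iterative algorithms, arXiv:2404.07881.
- [LS] S. Li and T. Schramm, Some easy optimization problems have the overlap-gap property, arXiv:2411.01836.
- [Lo] P. Lopatto, Full replica symmetry breaking in the Sherrington–Kirkpatrick model, arXiv:2607.11756.
- [Mo08] A. Montanari, Estimating random variables from random sparse observations, *European Trans. Telecomm.* 19 (2008).
- [Mo19] A. Montanari, Optimization of the Sherrington–Kirkpatrick Hamiltonian, *FOCS* (2019).
- [Mou] J.-C. Mourrat, Un-inverting the Parisi formula, arXiv:2308.10715.
- [Nu] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.
- [Pa] S. Pankov, Low temperature solution of the Sherrington–Kirkpatrick model, arXiv:cond-mat/0512253.
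- [SK] D. Sherrington and S. Kirkpatrick, Solvable model of a spin-glass, *Phys. Rev. Lett.* 35 (1975).
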